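# Buying on Prediction: The Information Rent of Privacy Stragglers in High-Dimensional Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that buys privacy for federated learning must overpay its tolerant clients, who could otherwise pose as highly sensitive "privacy stragglers." The JSAM mechanism of Xu, Zhang and Huang pays this information rent, and it fixes all privacy budgets before training. We ask how much of the rent is caused by fixing the budgets in advance. Consider convex learning in dimension $D$ with $N$ clients whose data depend arbitrarily on their sensitivities. We prove that the best mechanism with pre-determined budgets can cost $\Theta(N^{1/8})$ times as much as the complete-information optimum, and that this exponent is tight. We then give a truthful, prior-free mechanism that comes within a constant factor of the complete-information optimum whenever $D\ge N\log^6N$. It buys a cheap sketch of a client's gradient, predicts from the sketch whether the client is a straggler, and buys the full gradient according to that prediction. When $D=o(N)$, no truthful mechanism has a constant worst-case ratio. Up to logarithmic factors, private sensitivities are therefore harmless exactly when the model has more parameters than there are clients.

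## I. Introduction

In differentially private federated learning (DP-FL), clients perturb their updates and are paid for the privacy they still lose. Their sensitivities to this loss differ and are private. With non-IID data, the server cannot simply ignore the expensive clients, because their data may be unlike anyone else's.

Xu, Zhang and Huang [1] address this trade-off with JSAM, which jointly chooses selection probabilities and privacy budgets. JSAM prices each client at its virtual cost, that is, its true cost plus an information rent. The rent is especially large when stragglers are rare. Suppose a fraction $\beta$ of the clients have sensitivity $1$ and the rest have sensitivity $0$. Every tolerant client can claim the deal offered to a straggler, so the stragglers' data costs the server $1/\beta$ times its true price.

JSAM also fixes every budget before training, which [1] regards as required by privacy composition. However, composition remains valid when privacy parameters are chosen adaptively [15], [16]. This raises our first question.

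**Question 1:** *How much does the server lose by pre-determining the privacy budgets?*

An adaptive server could treat a client's updates as evidence about its sensitivity. Classical methods for using such evidence need an informative correlation about which the designer knows a great deal [10]–[12]. In our setting the correlation is unknown, is chosen by an adversary, and may be absent.

**Question 2:** *Can a truthful server that knows nothing about this correlation do nearly as well as one that knows every sensitivity?*

Our answer rests on a dichotomy. If the stragglers' gradients differ from those of the tolerant clients, then tolerant clients cannot pass as stragglers. If the gradients look alike, then tolerant clients are good substitutes. The server therefore needs only a small set of clients whose gradients *sum* to roughly the stragglers' sum. In high dimension, finding that set costs much less privacy than buying the gradients.

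### A. Contributions

- *The price of pre-determination.* We determine, up to constants, the optimal cost under complete information and, for regular priors, under pre-determined budgets. The worst ratio between the two, over all priors, is $\Theta(N^{1/8})$.
- *A mechanism that avoids this price.* Our prediction-based selection mechanism (PSM) is dominant-strategy truthful, ex post individually rational and prior-free. Its cost is a constant times the complete-information optimum, plus a sketching cost equivalent to a training loss of $O(\log^3N/\sqrt D)$.
- *A dimension threshold.* Every truthful mechanism, however adaptive, has worst-case ratio $\Omega((N/D)^{1/13})$. The dimension that PSM needs is thus optimal up to logarithmic factors.
- *A design insight.* Under complete information, adaptivity gains at most a constant factor. Its polynomial gain comes entirely from incentives.

### B. Related Work

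Table I compares the closest mechanisms.

**Table I: Mechanisms for buying data or privacy**

| Mechanism | Purchase depends on | Prior knowledge | Benchmark |
|---|---|---|---|
| [1], [5]–[7] | Reports | Cost distribution | Virtual costs |
| [8] | Reports | A bound on costs | Virtual costs |
| [9] | Cost and gradient norm | One summary statistic | Tight when sellers are paid only their cost |
| **PSM** | Reports and noisy sketches | None | True costs, all protocols |

*1) Incentive mechanisms for privacy.* The linear privacy cost is due to Ghosh and Roth [4]. Fallah et al. [5] design Bayesian-optimal mechanisms for mean estimation when data are independent of sensitivities. JSAM [1] treats non-IID learning by minimizing a convergence bound from [2]. Our lower bounds apply to the actual loss of every protocol.

*2) Data acquisition with correlated costs.* Roth and Schoenebeck [6] and Chen et al. [7] sample sellers with probability roughly inversely proportional to the square root of their virtual cost. Chen and Zheng [8] remove the prior, allow bias, and ask whether learning the cost–data correlation can help. Our benchmark upper bounds are truncated versions of these lotteries. Abernethy et al. [9] post data-dependent prices for convex learning, but their bounds match only when sellers receive no rent.

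*3) Rent extraction through correlation.* Correlated signals can eliminate rents when their joint law is known [10], [11], or belongs to a known finite family and can be sampled [12]. Fleischer and Lyu [13] price privacy by verified data type, using known conditional cost distributions. PSM needs no such assumption.

Our tools are classical. They include the perceptron potential [17], the moment-matching idea of defensive forecasting [18], [19], and the use of half the bidders to set a parameter [23]. The lower bounds combine the fingerprinting identity [20] with a mutual-information bound in the style of [21]. To our knowledge, the mechanism, the exponent $1/8$ and the dimension threshold are new.

## II. Preliminary

Logarithms are natural unless marked otherwise. Asymptotic notation hides only universal constants.

### A. Federated Learning

There are $N\ge4$ clients. Client $k$ has a privacy sensitivity $c_k\ge0$ and a dataset $\mathcal M_k$ of $M$ records. The pairs $(c_k,\mathcal M_k)$ are independent draws from a population. The marginal law of $c_k$ is the prior $G$, and $\mathcal M_k$ may depend on $c_k$ in any way.

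The model $w$ lies in the unit ball $\mathcal W\subset\mathbb R^D$. Each record defines a convex loss with subgradients of norm at most $1$. Let $F_k$ be the average loss on $\mathcal M_k$, let $F=\mathbb E F_k$, and let $w^*$ minimize $F$ on $\mathcal W$. The loss of an output $\hat w\in\mathcal W$ is

$$\mathrm{Loss}=\mathbb E F(\hat w)-F(w^*).$$

An *instance* consists of a loss function and a population with marginal $G$. We use this convex excess risk in place of the non-convex gradient bound of [1], because it admits matching lower bounds.

### B. Differential Privacy

**Definition 1 (Privacy level).** A message has *level* $e$ if it is $(e^2/2)$-zCDP. That is, changing one of the sender's records changes the law of the message by at most $\alpha e^2/2$ in Rényi divergence of every order $\alpha>1$.

**Lemma 1 ([14]).** *Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ gives level $\Delta/\sigma$. For a message of level $e$, the KL divergence between its laws on any two datasets of size $M$ is at most $M^2e^2/2$.*

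The *privacy budget* $\epsilon_k$ is the square root of the sum of the squared levels of the messages that client $k$ sends. Up to a common factor, this is the accounting $\epsilon_k\propto\sqrt{T_k}/\sigma_k$ used in [1]. We write

$$\epsilon_0=\sqrt D/M.$$

### C. Differentially Private Federated Learning

A *mechanism* draws a random seed and collects one sensitivity report from each client. It then runs for a bounded number of steps. In each step, it uses the history to choose a client, a level, and a randomized query of that level, which the client answers with fresh randomness. The model $\hat w$ and the payments $\pi_k$ are functions of the transcript $Y$, which includes the seed and the reports.

**Definition 2 (Pre-determined mechanism).** A mechanism is *pre-determined* if its budgets depend only on the seed and the reports.

JSAM is pre-determined, since an unused budget can be spent on an empty message.

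All our upper bounds use the following one-pass procedure, started from $w_1=0$.

1. At step $t$, let $g_t\in\partial F_t(w_t)$ be the average of client $t$'s record subgradients $g_{t,i}$.
2. The server may *buy* $g_t+\xi_t$, where $\xi_t\sim\mathcal N(0,I/D)$. This message has level $2\epsilon_0$. Before receiving it, the server fixes a bounded weight $W_t\ge0$, with $W_t=0$ if it does not buy.
3. With $u_t=W_t(g_t+\xi_t)$ and the convention $0/0=0$, the server sets
$$w_{t+1}=\mathrm{Proj}_{\mathcal W}\Big(w_t-\sqrt2\,u_t\big/\big(\textstyle\sum_{s\le t}\|u_s\|^2\big)^{1/2}\Big).$$
4. The output is $\hat w=\frac1N\sum_tw_t$.

**Lemma 2.** *Let $\delta_t=\langle g_t,w_t-w^*\rangle\in[-2,2]$. If each $w_t$ is independent of $(c_t,\mathcal M_t)$, then*

$$N\cdot\mathrm{Loss}\le\mathbb E\sum_t\delta_t,\qquad \mathbb E\sum_tW_t\delta_t\le4\Big(\mathbb E\sum_tW_t^2\Big)^{1/2}.$$

The short proof is in Appendix B.

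## III. System Model

### A. Client Payoff

Client $k$ receives payoff $\pi_k-c_k\epsilon_k$. As in [1], [5]–[9], a client may misreport its sensitivity, but it answers queries honestly. As in [1], the privacy guarantee covers the records and not the reported sensitivity.

Let $\bar\pi_k(c,\mathcal M)$ and $\bar\epsilon_k(c,\mathcal M)$ be the expected payment and budget of client $k$ when it reports $c$, holds $\mathcal M$, and the others report truthfully.

**Definition 3 (IR and IC).** A mechanism is *individually rational* (IR) if, in every instance and for all $k,c,\mathcal M$,

$$\bar\pi_k(c,\mathcal M)-c\,\bar\epsilon_k(c,\mathcal M)\ge0.$$

It is *incentive compatible* (IC) if the left side is always at least $\bar\pi_k(c',\mathcal M)-c\,\bar\epsilon_k(c',\mathcal M)$ for every $c'$.

### B. Server Payoff

Following [1], the server weighs loss against money with a coefficient $\eta>0$. The cost of a mechanism under the prior $G$ is

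$$C=\sup_{\text{instances}}\Big(\eta\cdot\mathrm{Loss}+\mathbb E\sum_k\pi_k\Big).$$

## IV. Mechanism Design Problems and Benchmarks

### A. Problem Formulation

> **Problem 1.** Given $G$ and $\eta$, find the infimum of $C$ over each of three classes:
> - $C^{\rm pre}$: pre-determined mechanisms satisfying IC and IR;
> - $C^{\rm ad}$: all mechanisms, possibly adaptive, satisfying IC and IR;
> - $C^{\rm CI}$: all mechanisms satisfying IR, when the server observes the true sensitivities.

Clearly $C^{\rm CI}\le C^{\rm ad}\le C^{\rm pre}$.

### B. Characterization of the Benchmarks

For $c\sim G$ and $\lambda>0$, define

$$a_\lambda(c)=\min\Big\{1,\sqrt{\epsilon_0c/\lambda}\Big\},\qquad \Lambda=\inf\{\lambda>0:\eta\,\mathbb E a_\lambda(c)\le\lambda\},\qquad H=\max\{\Lambda,\eta/\sqrt N\}.$$

The function $\lambda\mapsto\mathbb E a_\lambda$ is continuous, non-increasing and at most $1$. Hence $H\le\eta$, and

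$$\eta\,\mathbb E a_\lambda\le\lambda\ \text{ for }\lambda\ge H,\qquad \eta\,\mathbb E a_\Lambda=\Lambda\ \text{ if }\Lambda>0.\tag{1}$$

**Theorem 1 (Complete information).** *For every prior, $H/18\le C^{\rm CI}\le10H$. The upper bound is attained with pre-determined budgets.*

Call $G$ *regular* if it has a positive density $G'$ on its support, the support is an interval starting at $0$, and the virtual cost $v(c)=c+G(c)/G'(c)$ is non-decreasing. Let $H^v$ be $H$ computed with $v(c)$ in place of $c$.

**Theorem 2 (Pre-determined budgets).** *For a regular prior, $H^v/18\le C^{\rm pre}\le10H^v$. For every prior, $C^{\rm pre}\le12N^{1/8}H$.*

We prove both theorems in Appendices A and B. They offer two insights.

- Under pre-determined budgets, no choice of training algorithm avoids the virtual cost.
- For the uniform prior simulated in [1], $v(c)=2c$, so the rent is only a constant factor. Large rents arise when a minority is far more sensitive than the rest.

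## V. Prediction-Based Selection Mechanism

### A. Framework

PSM divides the sensitivities into geometric tiers and runs one market for each tier. A market offers a fixed price per unit of budget, so it also attracts every client from the cheaper tiers.

Within a market, a perceptron reads a noisy sketch and predicts whether the client belongs to that market's tier. The prediction decides whether the gradient may be bought. The client's report is used afterwards, as a training label that affects only later clients.

Fix a scale $\lambda\in[\eta/\sqrt N,\eta]$, and put $h=\lambda/\eta$ and $J=\lceil\log_2(Nh)\rceil$. For $j=0,\dots,J$, define

$$\alpha_j=\frac{2^j}{Nh},\qquad \tau_j=\frac{\lambda\alpha_j^2}{\epsilon_0},\qquad q_j=\frac{2^{-j}}4,\qquad L_j=\min\{2^{j/2},J+1\},\qquad p_j=L_jq_j,$$

$$m_j=5\big(L_j/\alpha_j^2+\log N\big),\qquad d_j=\lceil32\,m_j\log N\rceil.$$

Market $j$ has price $\tau_j$, oversampling factor $L_j$ and sketch dimension $d_j$. Tier $j$ is the interval $(\tau_{j-1},\tau_j]$, where $\tau_{-1}=-1$. Note that $\sum_jp_j<1$.

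The sketches are taken of the lifted gradients

$$x_{t,i}=\frac1{\sqrt2}\big(g_{t,i},\langle g_{t,i},w_t\rangle\big)\in\mathbb R^{D+1},\qquad x_t=\frac1M\sum_ix_{t,i},$$

all of which have norm at most $1$. We write $\mathrm{Clip}(z,r)=z/\max\{1,\|z\|/r\}$.

> **Algorithm 1: PSM$(\lambda)$**
>
> For each $j$, draw $S_j\in\mathbb R^{d_j\times(D+1)}$ with independent $\mathcal N(0,1/d_j)$ entries, and set $R_j=0$. Run the procedure of Section II-C, treating client $t$ with report $\hat c_t$ as follows.
>
> 1. **Assign.** Send the client to market $j$ with probability $p_j$. If it receives no market, or if $\hat c_t>\tau_j$, skip it.
> 2. **Sketch.** Obtain $\tilde y_t=\frac1M\sum_i\mathrm{Clip}(S_jx_{t,i},2)+\zeta_t$, where $\zeta_t\sim\mathcal N(0,I/d_j)$. This message has level $4\sqrt{d_j}/M$. Set $y_t=\mathrm{Clip}(\tilde y_t/4,1)$.
> 3. **Predict.** Set $b_t=\mathbf 1\{\langle R_j,y_t\rangle\ge1\}$.
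> 4. **Buy.** If $b_t=1$, then with probability $1/L_j$ buy the gradient and give it weight $W_t=1/q_j$.
> 5. **Pay.** Pay $\pi_t=\tau_j\epsilon_t$.
> 6. **Learn.** Set the label $o_t=\mathbf 1\{\hat c_t>\tau_{j-1}\}$, and update $R_j\leftarrow R_j+(o_t-b_t)y_t$.

### B. Analysis

Let $T_j$ be the set of clients admitted to market $j$. Let $n_j=\sum_{t\in T_j}o_t$ count those who report that they belong to its tier.

**Lemma 3 (Few purchases, small residual).** *In every run and for every $j$,*

$$\sum_{t\in T_j}b_t\le3n_j,\qquad\Big\|\sum_{t\in T_j}(o_t-b_t)y_t\Big\|^2\le3n_j.$$

Neither bound involves the number of cheaper clients in the market, which is why the rent stays bounded. The predictions need not be accurate, because the predicted set only has to have nearly the right sum.

**Proposition 1.** *For every $N\ge2$ and $\lambda\in[H,\eta]$, PSM$(\lambda)$ has cost $O(\lambda+\eta\log^3N/\sqrt D)$.*

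To remove the prior, PSM uses the first $\lfloor N/2\rfloor$ clients only for their reports. It computes $\hat\Lambda$, the value of $\Lambda$ under their empirical distribution. It then runs Algorithm 1 on the other $N'=\lceil N/2\rceil$ clients with

$$\lambda=\min\big\{\eta,\max\{2\hat\Lambda,\eta/\sqrt{N'}\}\big\}.$$

**Theorem 3 (Main result).** *In PSM, truthful reporting is optimal and gives a non-negative payoff, for all datasets, all reports of the other clients and all random outcomes. For every prior $G$, including unbounded ones, and every $\eta>0$, the cost of PSM is*

$$O\Big(C^{\rm CI}+\frac{\eta\log^3N}{\sqrt D}\Big).$$

The proofs are in Appendix C.

A client may be indifferent among several reports, but this is cheap to repair. After training, draw an exponentially distributed price. From each client whose report is at most that price, buy a further amount $\iota$ of budget at that price. Truthful reporting becomes strictly optimal in expectation, and the added cost tends to $0$ with $\iota$.

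## VI. The Price of Pre-Determination and the Dimension Threshold

PSM uses both adaptivity and high dimension. The two-type example from the introduction shows that both are needed.

**Theorem 4 (Unavoidable rent).** *Let $N^{-3/8}\le\beta\le1/2$ and $\eta=\epsilon_0N^{3/2}\beta^2$. Let $c=1$ with probability $\beta$, and $c=0$ otherwise. Then, in every dimension,*

$$C^{\rm pre}\ge\beta^{-1/3}H/160.$$

*If $D\le N\beta^{13/3}/20$, the same lower bound holds for $C^{\rm ad}$.*

**Corollary 1.** *For all $N$, $D$ and $M$,*

$$\sup_{G,\eta}\frac{C^{\rm pre}}{C^{\rm CI}}=\Theta\big(N^{1/8}\big),$$

$$\Omega\big((N/D)^{1/13}\big)\le\sup_{G,\eta}\frac{C^{\rm ad}}{C^{\rm CI}}\le O\big(1+\sqrt{N/D}\,\log^3N\big).$$

We defer the proofs to Appendix D. The corollary answers both questions.

- If $D\ge N\log^6N$, then PSM is within a constant factor of the best mechanism for every prior. For some priors it beats every pre-determined mechanism, including JSAM, by a factor $\Omega(N^{1/8})$.
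- If $D=o(N)$, the worst-case rent is unbounded, even for an adaptive server that knows the prior.

## VII. Conclusion

In high dimension, all but a constant factor of the information rent of privacy stragglers is caused by fixing budgets before training. A server can avoid this loss by selecting clients from their sketches and using their reports to train the selector. A constant worst-case ratio becomes possible at $D=\tilde\Theta(N)$.

Our results assume convex losses and honestly computed messages, and we have not optimized the constants. It remains open to remove the logarithmic factors, to find the exact ratio when $D\ll N$, and to treat non-convex training.

## Appendix

### A. A lower bound for every protocol

Fix a measurable function $a:[0,\infty)\to[0,1]$, and draw $\theta$ uniformly from $(-1,1)^D$. In the instance indexed by $\theta$, client $k$ holds $M$ copies of a vector $X_k\in\{\pm1\}^D$. Given $c_k$, the coordinates of $X_k$ are independent, and its mean is $a_k\theta$, where $a_k=a(c_k)$. The loss of a record $X$ is $-\langle w,X\rangle/\sqrt D$. Define

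$$Z_k=\min\{1,\epsilon_k^2/\epsilon_0^2\}\le\epsilon_k/\epsilon_0,\qquad \Phi=\mathbb E\sum_ka_k^2Z_k.$$

**Lemma 4.** *For every mechanism with truthful reports, the loss averaged over $\theta$ is at least $\frac12\,\mathbb E a(c)\cdot(1-\sqrt{5\Phi})$.*

*Proof.* The law of each message depends on the data only through its sender's vector. The likelihood of any transcript prefix therefore factorizes over clients. Hence the $X_k$ remain independent given $\theta$ and that prefix. Put $\mu_k=\mathbb E[X_k\mid\theta,Y]-a_k\theta$, and let $\boldsymbol c$ be the vector of sensitivities.

*Step 1: we show that $\mathbb E[\|\mu_k\|^2\mid\theta,\boldsymbol c]\le5D\,\mathbb E[Z_k\mid\theta,\boldsymbol c]$.* Condition on $(\theta,\boldsymbol c)$ throughout this step. Let $Y'$ be the transcript cut just before the first message that would raise $\epsilon_k$ above $\epsilon_0$. Define $\mu_k'$ from $Y'$ as $\mu_k$ is defined from $Y$.

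Apply the chain rule to $I(X_k;Y')$. Messages from other clients contribute zero, by conditional independence. A message of level $e$ from client $k$ contributes at most $M^2e^2/2$, by Lemma 1 and the convexity of KL. The squared levels of client $k$ in $Y'$ sum to at most $\epsilon_0^2Z_k$. Thus $I(X_k;Y')\le D\,\mathbb E Z_k/2$.

For a product law $Q$ on $\{\pm1\}^D$ and any law $Q'$, Hoeffding's lemma and the Donsker–Varadhan formula give

$$\|\mathbb E_{Q'}X-\mathbb E_QX\|^2\le2\,\mathrm{KL}(Q'\|Q).$$

Therefore $\mathbb E\|\mu_k'\|^2\le D\,\mathbb E Z_k$. The event $\{\epsilon_k\le\epsilon_0\}$ is determined by $Y'$, and on it $Y=Y'$, so $\mu_k=\mu_k'$. On its complement, $\|\mu_k\|^2\le4D=4DZ_k$. Adding the two cases proves the claim.

*Step 2: fingerprinting.* Define $s_k\in\mathbb R^D$ by

$$s_{k,l}=a_k\,\frac{1-\theta_l^2}{1-a_k^2\theta_l^2}\,(X_{k,l}-a_k\theta_l).$$

Then $\sum_ks_{k,l}$ equals $1-\theta_l^2$ times the derivative in $\theta_l$ of the log-likelihood of the data given $\boldsymbol c$. For a polynomial $f$, integration by parts gives $\mathbb E[\theta_lf(\theta)]=\frac12\mathbb E[(1-\theta_l^2)\partial_lf(\theta)]$. Apply this to $f=\mathbb E[\hat w_l\mid\theta,\boldsymbol c]$, and write $\bar s_k=\mathbb E[s_k\mid\theta,Y]$. We obtain

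$$\mathbb E\langle\hat w,\theta\rangle=\tfrac12\,\mathbb E\Big\langle\hat w,\sum_k\bar s_k\Big\rangle\le\tfrac12\Big(\mathbb E\Big\|\sum_k\bar s_k\Big\|^2\Big)^{1/2}.$$

For $k\ne k'$, conditional independence gives $\mathbb E\langle\bar s_k,\bar s_{k'}\rangle=\mathbb E\langle s_k,s_{k'}\rangle=0$. Moreover, $\|\bar s_k\|\le a_k\|\mu_k\|$. Step 1 now yields $\mathbb E\langle\hat w,\theta\rangle\le\frac12\sqrt{5D\Phi}$.

Finally, $F(\hat w)-F(w^*)=\mathbb E a(c)\,(\|\theta\|-\langle\hat w,\theta\rangle)/\sqrt D$, and $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt D=\sqrt D/2$. ∎

### B. Proofs of Lemma 2 and Theorems 1 and 2

*1) Lemma 2.* The first inequality follows from convexity and from $\mathbb E F_t(w_t)=\mathbb E F(w_t)$. For the second, we use the standard regret bound for our step size [22]: for any vectors $u_t$,

$$\sum_t\langle u_t,w_t-w^*\rangle\le2\sqrt2\Big(\sum_t\|u_t\|^2\Big)^{1/2}.$$

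The noise is centered, and $\mathbb E\|u_t\|^2\le2\,\mathbb E W_t^2$. Taking expectations and applying Jensen's inequality proves the claim.

*2) Lower bounds.* Let $\Pi$ be the expected total payment, averaged over $\theta$. IR gives $\Pi\ge\mathbb E\sum_kc_k\epsilon_k\ge0$.

First take $a\equiv(20N)^{-1/2}$ in Lemma 4. Then $\Phi\le1/20$, so $C\ge\eta/(18\sqrt N)$.

If $\Lambda>0$, take $a=a_\Lambda$. Then $a_k^2Z_k\le c_k\epsilon_k/\Lambda$, so $\Phi\le\Pi/\Lambda$. Writing $y=\sqrt{5\Pi/\Lambda}$ and using (1),

$$C\ge\Lambda\big(y^2/5+(1-y)^+/2\big)\ge\Lambda/5.$$

Hence $C^{\rm CI}\ge H/18$.

In a pre-determined mechanism, $\bar\epsilon_k(c,\mathcal M)=\bar\epsilon_k(c)$ does not depend on the data. For each $\mathcal M$, Myerson's payment identity [3] and IR give

$$\bar\pi_k(c,\mathcal M)\ge c\,\bar\epsilon_k(c)+\int_c^\infty\bar\epsilon_k(z)\,dz.$$

For a regular prior, Fubini's theorem then gives $\Pi\ge\mathbb E\sum_kv(c_k)\epsilon_k$. Repeating the argument with $v(c)$ in place of $c$ yields $C^{\rm pre}\ge H^v/18$.

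*3) Upper bounds.* Let $a=a_H$ and $h=H/\eta$, so that $\mathbb E a\le h$ and $h\ge N^{-1/2}$. For a parameter $\kappa\ge1$, put

$$q(c)=\min\Big\{1,\frac1{N\kappa^2h\,a(c)}\Big\}\ \text{ if }a(c)<1/\kappa,\qquad q(c)=0\ \text{ otherwise}.$$

Buy from client $t$ with probability $q(c_t)$ and weight $1/q(c_t)$. These budgets are pre-determined. Lemma 2 and Markov's inequality give

$$\mathrm{Loss}\le2\Pr[q(c)=0]+4\sqrt{1/N+\kappa^2h\,\mathbb E a}\le8\kappa h.$$

Wherever $q(c)>0$, we have $\epsilon_0c=Ha(c)^2$. We bound the payments in three cases.

- *Complete information.* Take $\kappa=1$ and pay the true costs. The expected payment is $2NH\,\mathbb E[a^2q]\le2H$, so $C\le10H$.
- *Any prior.* Since $q$ is non-increasing, the payment $2\epsilon_0\big(cq(c)+\int_c^\infty q\big)$ satisfies IC and IR. It is at most $2\epsilon_0\int_0^\infty q\le4H/(N\kappa^3h)$, by the substitution $\epsilon_0c=Ha^2$. Take $\kappa=N^{1/8}$, so that $1/h\le\kappa^4$. The total payment is at most $4\kappa H$, so $C\le12\kappa H$.
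- *Regular prior.* Take $\kappa=1$, replace $(c,H)$ by $(v(c),H^v)$ in the definition of $q$, and set $q=0$ beyond the support. This $q$ is non-increasing. The same payment rule has expected total $2\epsilon_0N\,\mathbb E[vq]\le2H^v$, so $C\le10H^v$. ∎

### C. Proofs for the prediction-based mechanism

*1) Lemma 3.* Recall that $\|y_t\|\le1$. If $o_t=0$ and $b_t=1$, the update lowers $\|R_j\|^2$ by at least $2-1=1$. If $o_t=1$ and $b_t=0$, it raises $\|R_j\|^2$ by at most $2+1=3$. Otherwise $R_j$ does not change. At the end of the run, therefore,

$$\|R_j\|^2+\#\{t\in T_j:o_t=0,b_t=1\}\le3\,\#\{t\in T_j:o_t=1,b_t=0\}.$$

This gives the second claim. Adding the clients with $o_t=b_t=1$ gives the first. ∎

*2) Parameter estimates.* Assume that $\lambda\in[H,\eta]$ and that reports are truthful. The definitions give $\alpha_0\le h$, $1\le\alpha_J<2$, and

$$Nq_j=\frac1{4h\alpha_j},\qquad\sum_j\frac1{L_j}\le5,\qquad\sum_j\frac1{p_j}\le16N.\tag{2}$$

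Let $\beta_j$ be the probability of tier $j$. On tier $j\ge1$ we have $a_\lambda\ge\alpha_j/2$, and above $\tau_J$ we have $a_\lambda=1$. By (1),

$$\sum_j\beta_j\alpha_j\le3h,\qquad\Pr[c>\tau_J]\le h.\tag{3}$$

The count $n_j$ is binomial, with mean $Np_j\beta_j\le3L_j/(4\alpha_j^2)\le m_j/6$. The Chernoff bound gives

$$\Pr[n_j>m_j]\le2^{-m_j}\le N^{-3}.\tag{4}$$

*3) From sketches to gradients.* The gradients depend on the matrices $S_j$ through earlier predictions, so a fixed-vector embedding bound is not enough. Call a run *ideal* if the clients omit the operation $\mathrm{Clip}(\cdot,2)$, so that $\tilde y_t=S_jx_t+\zeta_t$. Lemma 3 holds for ideal runs as well. Put

$$r_j=\sum_{t\in T_j}(o_t-b_t)x_t.$$

**Lemma 5.** *In the ideal run, for each $j$, we have $\|r_j\|\le8\sqrt{3n_j}$ with probability at least $1-3N^{-3}$. The actual and ideal runs can be coupled to agree except with probability $O(N^{-2})$.*

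*Proof.* Fix $j$, and write $d=d_j$ and $m=m_j\ge3$. Draw all randomness in advance, including a sketch noise for each client and market. Let $\omega$ consist of everything except $S_j$ and the sketch noises of market $j$. Then $\omega$ determines $T_j$, its labels and $n_j$. Condition on an $\omega$ with $n_j\le m$.

For $B\subseteq T_j$, consider the run in which market $j$ is forced to predict $b_t=\mathbf 1_B(t)$. This run does not use $S_j$ or the sketch noises of market $j$. Its vectors $x_{t,i}^B$, $x_t^B$ and $r_j^B$ are therefore determined by $\omega$ and $B$. By Lemma 3, the ideal run coincides with the forced run for some $B$ with $|B|\le3m$. There are at most $(N+1)^{3m}\le N^{6m}$ such sets.

For $\Gamma\sim\mathcal N(0,I_d/d)$, we use the standard bounds

$$\Pr[\|\Gamma\|\le1/2]\le e^{-d/4},\qquad\Pr[\|\Gamma\|\ge1+s]\le e^{-ds^2/2}\quad(s\ge0).$$

For a fixed $B$, each $S_jx_t^B+\zeta_t$ is distributed as $\sigma\Gamma$ for some $\sigma\le\sqrt2$. The sum

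$$\sum_{t\in T_j}(o_t-\mathbf 1_B(t))(S_jx_t^B+\zeta_t)$$

is distributed as $\sigma'\Gamma$ for some $\sigma'\ge\|r_j^B\|$. By a union bound, except with probability

$$N^{6m}\big(e^{-d/4}+Ne^{-d/2}\big)\le2N^{-6},$$

every such $B$ has two properties: all its sketches have norm at most $4$, and its displayed sum has norm at least $\|r_j^B\|/2$. For the realized $B$, the server's clipping is then inactive, so the displayed sum equals $4R_j$. Hence $\|r_j\|\le8\|R_j\|\le8\sqrt{3n_j}$. Together with (4), this proves the first claim.

For the second claim, condition on the clients, the assignments and the matrices. Couple the two runs maximally, one sketch at a time, and share their other randomness. While the runs agree, the two Gaussian laws of sketch $t$ are at total variation distance at most

$$\frac{\sqrt d}{2M}\sum_i\big(\|S_jx_{t,i}\|-2\big)^+.$$

Given an $\omega$ with $n_j\le m$, summing over the sets $B$ bounds the expectation of each summand in the ideal run by

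$$N^{6m}\int_0^\infty e^{-d(1+s)^2/2}\,ds\le N^{-10m}/d.$$

With (4), the runs therefore separate with probability at most $(J+1)N^{-3}+N\cdot N^{-30}=O(N^{-2})$. ∎

*4) Proposition 1: payments.* A budget is at most the sum of its levels, so we may bound purchases and sketches separately. By Lemma 3, (2) and (3), the expected payment for gradients is at most

$$\sum_j2\epsilon_0\tau_j\,\frac{3Np_j\beta_j}{L_j}=\frac{3\lambda}{2h}\sum_j\beta_j\alpha_j\le\frac92\lambda.$$

The expected payment for sketches is at most

$$\sum_jNp_j\tau_j\,\frac{4\sqrt{d_j}}M=\frac\eta{\sqrt D}\sum_jL_j\alpha_j\sqrt{d_j}=O\Big(\frac{\eta\log^3N}{\sqrt D}\Big).\tag{5}$$

The last step holds because $J+1$, $L_j$ and $\alpha_j\sqrt{d_j}$ are each $O(\log N)$. Bound (5) does not need $\lambda\ge\Lambda$.

*5) Proposition 1: loss.* The excess risk lies in $[0,2]$, so by Lemma 5 it suffices to analyze the ideal run. The assignment of client $t$ is independent of $(w_t,c_t,\mathcal M_t)$. Hence

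$$\mathbb E\sum_t\delta_t\,\mathbf 1\{c_t\le\tau_J\}=\sum_j\frac1{p_j}\,\mathbb E\sum_{t\in T_j}o_t\delta_t.$$

Averaging over the purchase coin replaces $W_t$ by $b_t/p_j$. Lemma 2 and (3) now give

$$N\cdot\mathrm{Loss}\le2Nh+\mathbb E\sum_tW_t\delta_t+\sum_j\frac1{p_j}\,\mathbb E\sum_{t\in T_j}(o_t-b_t)\delta_t.\tag{6}$$

By Lemma 3, (2) and (3),

$$\mathbb E\sum_tW_t^2\le\sum_j\frac{3Np_j\beta_j}{L_jq_j^2}=12N^2h\sum_j\beta_j\alpha_j\le36N^2h^2.$$

By Lemma 2, the second term of (6) is thus at most $24Nh$.

For the third term, the lifting gives $\delta_t=\sqrt2\,\langle x_t,(-w^*,1)\rangle$. Each inner sum is therefore at most $2\|r_j\|$. Since $\|r_j\|\le N$ always, Lemma 5 and Jensen's inequality bound the third term by

$$\sum_j\frac2{p_j}\Big(8\sqrt{3Np_j\beta_j}+\frac3{N^2}\Big)\le32\sqrt3\,N\sum_j\sqrt{\frac{h\beta_j\alpha_j}{L_j}}+\frac{96}N\le215Nh+\frac{96}N.$$

The last step is the Cauchy–Schwarz inequality with (2) and (3). Since $h\ge N^{-1/2}$, we conclude that $\eta\cdot\mathrm{Loss}=O(\eta h)=O(\lambda)$. ∎

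*6) Theorem 3: incentives.* A client in the first half has payoff $0$ whatever it reports, and so does an unassigned client. A client assigned to market $j$ has payoff

$$(\tau_j-c_t)\,\epsilon_t^{\rm in}\,\mathbf 1\{\hat c_t\le\tau_j\},$$

where $\epsilon_t^{\rm in}$ is its budget if admitted. Neither $\tau_j$ nor $\epsilon_t^{\rm in}$ depends on $\hat c_t$, because the label is used only after the client's last message. Reporting $c_t$ therefore maximizes the payoff and makes it non-negative.

*7) Theorem 3: cost.* Let $\hat{\mathbb E}$ denote the average over the first half of the clients. By monotonicity, $\hat\Lambda\le\max\{H,\eta\hat{\mathbb E}a_H\}$. Hence (1) gives $\mathbb E\hat\Lambda\le2H$, and so $\mathbb E\lambda=O(H)$.

The scale $\lambda$ is independent of the second half of the clients. Whenever $\lambda\ge\Lambda$, Proposition 1 applies to them.

The event $\lambda<\Lambda$ requires both $\Lambda>\eta/\sqrt N$ and $\hat\Lambda<\Lambda/2$. The latter implies $\hat{\mathbb E}a_\Lambda<\Lambda/(2\eta)=\frac12\mathbb E a_\Lambda$. By the Chernoff bound, this has probability at most

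$$\exp\big(-\lfloor N/2\rfloor\Lambda/(8\eta)\big)\le e^{-\sqrt N/24}.$$

On this event, the loss is at most $2$, the gradients cost at most $2\epsilon_0\tau_JN\le8N\eta$, and (5) still holds. Apart from sketches, the event thus contributes $O(N\eta e^{-\sqrt N/24})=O(\eta/\sqrt N)$.

The total cost is $O(H+\eta\log^3N/\sqrt D)$, and Theorem 1 gives $H\le18C^{\rm CI}$. ∎

### D. Proofs of Theorem 4 and Corollary 1

*1) Theorem 4.* By (1), $\Lambda\le\eta\beta\sqrt{\epsilon_0/\Lambda}$. Hence

$$\Lambda\le(\eta\beta)^{2/3}\epsilon_0^{1/3}=\epsilon_0N\beta^2=\eta/\sqrt N,$$

and so $H=\epsilon_0N\beta^2$. Set

$$\gamma=\beta^{-4/3}N^{-1/2}\le1,\qquad V=\eta\gamma\beta=\frac{\epsilon_0}{\gamma^2\beta}=\beta^{-1/3}H.$$

Use the instances of Appendix A with $a(0)=0$ and $a(1)=\gamma$, and let $\Pi$ be the averaged payment. If $\Pi>V/160$, we are done. Otherwise we show that $\Phi\le1/20$. Lemma 4 then gives an average of $\eta\cdot\mathrm{Loss}$ of at least $V/4$, which finishes the proof.

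Fix $\theta$. Let $Q_0$ be the uniform law of a tolerant client's vector, and let $Q_1$ be the law of a straggler's vector. Let $z_k(x)\in[0,1]$ be the expectation of $Z_k$ when client $k$ reports $1$ and holds $x$. IC for sensitivity $0$ and IR for sensitivity $1$ give

$$\bar\pi_k(0,x)\ge\bar\pi_k(1,x)\ge\bar\epsilon_k(1,x)\ge\epsilon_0z_k(x).$$

Since $1-\beta\ge1/2$, it follows that

$$\Pi\ge\frac{\epsilon_0}2\sum_k\mathbb E_\theta\mathbb E_{Q_0}z_k,\qquad\text{while}\qquad\Phi=\gamma^2\beta\sum_k\mathbb E_\theta\mathbb E_{Q_1}z_k.\tag{7}$$

*Case 1: the mechanism is pre-determined.* Then $z_k$ does not depend on $x$, and (7) gives $\Phi\le2\Pi/V\le1/80$.

*Case 2: $D\le N\beta^{13/3}/20$.* Then $\gamma^2D\le1$, so

$$\chi^2:=\chi^2(Q_1\|Q_0)=\prod_l(1+\gamma^2\theta_l^2)-1\le2\gamma^2D.$$

The Cauchy–Schwarz inequality and $z_k^2\le z_k$ give

$$\mathbb E_{Q_1}z_k\le\mathbb E_{Q_0}z_k+\sqrt{\chi^2\,\mathbb E_{Q_0}z_k}\le2\,\mathbb E_{Q_0}z_k+\chi^2/4.$$

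Substituting into (7),

$$\Phi\le\frac{4\Pi}V+\frac{\gamma^4\beta ND}2=\frac{4\Pi}V+\frac D{2N\beta^{13/3}}\le\frac1{40}+\frac1{40}.\qquad∎$$

*2) Corollary 1.* The upper bounds follow from Theorems 1–3 and $H\ge\eta/\sqrt N$.

For the lower bounds, combine Theorem 4 with $C^{\rm CI}\le10H$. For $C^{\rm pre}$, take $\beta=N^{-3/8}$. For $C^{\rm ad}$, take $\beta=(20D/N)^{3/13}$, which is at least $N^{-3/8}$. If the chosen $\beta$ exceeds $1/2$, the claimed bound is at most a constant, and it holds because both ratios are at least $1$. ∎
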